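# Policy Evaluation with Barely More Proxies than the Logger

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy evaluation under latent confounding usually assumes that the proxies are complete for the confounder. We ask instead how many proxies are needed relative to the number the logging policy used. Suppose that the proxies are conditionally iid given an arbitrary confounder, that the logging and target policies each use $r$ of them, and that $q$ are recorded. For bounded outcomes and under latent overlap, we show that the worst-case identification gap vanishes if and only if $(q-r)/\sqrt r\to\infty$. Explicit signed weights attain this threshold, whereas nonnegative weights need $q/r\to\infty$. For $q\ge 2r$ we determine the logarithm of the minimax risk up to constants, and find that root-$n$ evaluation takes order $r\log n$ proxies. Finally, a target policy that uses all $q$ proxies has a worst-case gap of order $\sqrt{r/q}$.

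## 1 Introduction

Bennett and Kallus (2019) evaluate a policy from logged data in which the confounder $Z$ is hidden and only proxies $X$ are recorded. Given the posterior of $Z$, they choose weights that balance functions of $Z$. They motivate this by the idea that many noisy measurements, such as test results, can together stand in for the confounder.

How many are enough? Existing answers compare the proxies with the confounder, through its dimension, its number of states, or a completeness condition. Such comparisons give little guidance when $Z$ is something like a patient's entire state of health. But whoever assigned the logged treatments did not see $Z$ either, and acted on some finite number $r$ of measurements. So we can compare the proxies with what the logger knew.

A first guess is that we need many times $r$ proxies. A weight must estimate an inverse propensity, this seems to require many independent reruns of the logger's decision, and each rerun consumes $r$ measurements. We show that the guess is right for nonnegative weights and wrong in general. With signed weights, a surplus of $\omega(\sqrt r)$ proxies drives the identification gap to zero, uniformly over all latent spaces, proxy distributions and bounded outcomes. With a surplus of $O(\sqrt r)$, no method can do so.

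The table summarizes our results. Each condition is necessary and sufficient in the worst case.

| Goal | Recorded proxies $q$ |
|---|---|
| Vanishing identification gap | $(q-r)/\sqrt r\to\infty$ |
| Vanishing bias with nonnegative weights | $q/r\to\infty$ |
| Root-$n$ risk, or any polynomial rate | at least of order $r\log n$ |

We also show that the kernel estimator of Bennett and Kallus inherits our upper bounds without being told $r$ or the logging rule, and that withholding a few proxies from the target policy can shrink the gap exponentially.

## 2 Problem

### 2.1 Setting and Assumptions

A unit has a latent confounder $Z$, proxies $X=(X^1,\dots,X^q)$, a treatment $T\in\{1,\dots,m\}$ with $m\ge2$, and potential outcomes $Y(t)\in[-1,1]$. We observe $n\ge2$ iid copies of $(X,T,Y)$, where $Y=Y(T)$. The confounder and the proxies take values in arbitrary standard Borel spaces. Write
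$$\mu_t(z)=\mathbb E[Y(t)\mid Z=z],\qquad e_t(z)=\mathbb P(T=t\mid Z=z).$$
Fix $0<\varepsilon\le 1/(4m)$ and $1\le r\le q$, and call $s=q-r$ the *surplus*. The constants $c,C>0$ depend only on $m$ and $\varepsilon$.

**Assumption 1 (Latent ignorability).** $Y(t)\perp (X,T)\mid Z$ for each $t$.

**Assumption 2 (Repeated proxies).** Given $Z=z$, the proxies are iid from some law $P_z$.

**Assumption 3 (An $r$-proxy logger).** Some randomized treatment rule $\lambda$ satisfies $e_t(z)=\mathbb E[\lambda_t(X^{1:r})\mid Z=z]$, and $(T,X^{1:r})\perp X^{r+1:q}\mid Z$.

**Assumption 4 (Latent overlap).** $e_t(z)\ge\varepsilon$ for all $t$ and $z$.

Assumption 2 covers repeated assays. It also covers items drawn at random from a bank, where a proxy is an item together with the response to it.

Assumption 3 holds when the logger applies $\lambda$ to $r$ draws from $P_z$, and those draws that were recorded are listed first. The two extremes are *hidden inputs*, where none were recorded, and *recorded inputs*, where all were. In the latter case $\lambda$ may be deterministic, so there need not be any overlap given $X$.

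### 2.2 The Policy Evaluation Task

Except in Section 3.5, the target policy $\pi$ also uses $r$ proxies, which we may take to be $X^{1:r}$. With $\bar\pi_t(z)=\mathbb E[\pi_t(X)\mid Z=z]$, its value is
$$\tau^\pi=\mathbb E\sum_t\pi_t(X)Y(t)=\mathbb E\sum_t\bar\pi_t(Z)\mu_t(Z).$$

A *design* consists of $\pi$ and a law of $(Z,X,T)$ satisfying Assumptions 2–4. Like Bennett and Kallus, we treat the latent model as given and the outcome law as unknown.

**Definition 1 (Identification gap).** $\Delta(r,q)$ is the supremum of $|\tau-\tau'|/2$, where $\tau,\tau'$ are the values under two outcome laws that share a design and induce the same law of $(X,T,Y)$.

**Definition 2 (Minimax risk).**
$$R_n(r,q)=\sup_{\text{designs}}\ \inf_{\hat\tau}\ \sup_{\text{outcome laws}}\ \big(\mathbb E(\hat\tau-\tau^\pi)^2\big)^{1/2}.$$

Clearly $\Delta\le R_n\le1$. Our upper bounds use weighted estimators $\hat\tau_W=n^{-1}\sum_iW_iY_i$. The *imbalance* of a weight function $W=W(X,T)$ is
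$$\operatorname{Imb}(W)=\sup_z\sum_t\Big|\mathbb E[W\mathbb 1\{T=t\}\mid Z=z]-\bar\pi_t(z)\Big|.$$
By Assumption 1, $|\mathbb E[WY]-\tau^\pi|\le\operatorname{Imb}(W)$. So the imbalance bounds the gap of the design, and
$$\big(\mathbb E(\hat\tau_W-\tau^\pi)^2\big)^{1/2}\le \operatorname{Imb}(W)+\sqrt{\mathbb E W^2/n}.\tag{1}$$
We allow $W$ to be randomized. Averaging out the randomization preserves the imbalance and does not increase $\mathbb EW^2$.

### 2.3 Related Work

Identification from proxies usually rests on rank or completeness conditions (Kuroki and Pearl, 2014; Miao et al., 2018; Guo et al., 2026; Vollmer et al., 2026). Other work assumes that weights with zero imbalance exist (McCaffrey et al., 2013; Kallus et al., 2021), or that many proxies have low-rank structure (Kallus et al., 2018). We assume none of these. The consistency theorem in the arXiv version of Bennett and Kallus (2019, Theorem 3) is stated with no condition on how informative the proxies are. Our lower bounds show that some condition is needed, and Theorem 6 supplies one.

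The closest results without completeness concern binomial noise and panels. Eckles et al. (2020) balance a latent variable using the noise in the logger's own input, and note that binomial noise gives only partial identification. Chernozhukov et al. (2013) show that bounds on panel effects can shrink exponentially in the number of periods, which parallels our case $r=1$. Rerunning a rule to estimate its inverse propensity is the geometric resampling of Neu and Bartók (2013). Applied to disjoint blocks of $r$ proxies, these ideas give a gap of order $e^{-cq/r}$. We improve this to $e^{-c(q-r)/\sqrt r}$. We know of no earlier threshold at $r+\sqrt r$.

Our tools are borrowed from several places. The weights combine the return-time formula of Kac (1947) with Chebyshev acceleration (Golub and Varga, 1961; Carne, 1985). Adams et al. (2018) also estimate Chebyshev polynomials of operators without bias. A setup cost of $r$ followed by about $\sqrt r$ updates is familiar from quantum walk search (Szegedy, 2004; Ambainis, 2007). The finite-sample lower bound uses moment matching, as in Wu and Yang (2019) and Vinayak et al. (2019). The threshold lower bound uses the secret sharing scheme of Shamir (1979).

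## 3 Balancing with a Limited Number of Proxies

### 3.1 Limits of Nonnegative Weighting

We begin with geometric resampling. Split the proxies into $L=\lfloor q/r\rfloor$ blocks $V_1,\dots,V_L$ of size $r$, with $V_1=X^{1:r}$. For $L\ge2$ put
$$W^{\rm geo}=\pi_T(V_2)\sum_{i=2}^L\prod_{j=3}^i\big(1-\lambda_T(V_j)\big).$$
These weights are nonnegative and satisfy
$$\operatorname{Imb}(W^{\rm geo})\le(1-\varepsilon)^{L-1},\qquad \mathbb E(W^{\rm geo})^2\le2/\varepsilon.\tag{2}$$

Bennett and Kallus report that restricting their weights to the simplex hurts in simulations, and their theory does not cover that restriction. Let $R_n^+$ be the minimax risk over weighted estimators whose weights are functions of $(X_{1:n},T_{1:n})$, are nonnegative, and sum to $n$. No such estimator improves on the order of the exponent in (2).

**Theorem 1.** *For all $n$ and $q\ge r$,*
$$c\,e^{-Cq/r}\le R_n^+(r,q)\le C\big(e^{-cq/r}+n^{-1/2}\big).$$
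*The lower bound holds for the worst-case bias of any nonnegative weights, normalized or not.*

Appendix A.2 proves this theorem and (2).

### 3.2 Signed Weights

To do better, we change the logger's input gradually. Start from $X^{1:r}$, and repeatedly replace a random coordinate by an unused proxy. Given $Z=z$, this is a reversible Markov chain with stationary law $P_z^r$. Its spectral gap is at least $1/r$, whatever $P_z$ may be.

By Kac's formula, the mean time between steps at which $\lambda$ would choose $t$ is $1/e_t(z)$. Observing these times can take order $r$ steps, so nothing is gained yet. However, their mean is given by the inverse of a self-adjoint operator with condition number $O(r/\varepsilon)$. A polynomial of degree about $\sqrt{r/\varepsilon}$ approximates that inverse, and each degree costs one proxy. Replacing $b$ coordinates per step lets us trade proxies against variance.

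**Theorem 2.** *Let $k\ge1$ and $1\le b\le r$ be integers with $(k-1)b\le s$. Algorithm 1 in Section 4, which uses $\lambda$ and $\pi$ but no latent model, returns a weight with*
$$|W|\le14^k,\qquad \operatorname{Imb}(W)\le\frac{12m}{\varepsilon}\exp\Big(-\frac k8\sqrt{\varepsilon b/r}\Big).$$

The proof is in Appendix A.3.

### 3.3 The Identification Threshold

Taking $b=1$ and $k=s+1$ gives the upper half of our main result.

**Theorem 3.** *For all $q\ge r$,*
$$c\exp(-Cs^2/r)\le\Delta(r,q)\le C\exp(-cs/\sqrt r).$$
*Hence, along any sequence of pairs $(r,q)$, we have $\Delta(r,q)\to0$ if and only if $(q-r)/\sqrt r\to\infty$. The lower bound holds both with hidden inputs and with recorded inputs.*

The proof is in Appendix A.4. To see why $\sqrt r$ is necessary, let $Z$ contain two secret bits, and let each proxy be a share of one of them, chosen at random. Suppose it takes just over $q/2$ shares to open a bit. Then the analyst can never open both. The logger's share counts fluctuate by order $\sqrt r$, so when $s=O(\sqrt r)$ the logger opens each bit with constant probability. The inverse propensity then contains an interaction between the bits that no weight can reproduce.

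**Remark 1.** In two cases the upper bound on $\Delta$ needs no knowledge of the design. With recorded inputs, $\lambda_t=\mathbb P(T=t\mid X^{1:r})$ is identified. With $q\ge2r$, we may use any rule $\lambda'$ such that
$$\mathbb E\big[(\mathbb 1\{T=t\}-\lambda'_t(X^{1:r}))\,g(X^{r+1:2r})\big]=0$$
for all $t$ and all bounded $g$. The true rule satisfies this. Taking $g=\lambda_t-\lambda'_t$ shows that every solution has $\mathbb E[\lambda_t'\mid Z]=e_t(Z)$ almost surely.

### 3.4 Minimax Risk

Near the threshold our weights may be exponentially large, so identification does not settle what can be done with $n$ units. The next result accounts for variance.

**Theorem 4.** *Let*
$$\Psi=\min\Big\{\frac{s}{\sqrt r},\ \sqrt{\frac{s\log n}{r}},\ \log n\Big\}.$$
*For all $q\ge r$ we have $R_n(r,q)\le Ce^{-c\Psi}$. For $q\ge2r$ we also have*
$$R_n(r,q)\ge c\,e^{-C\Psi},\qquad \Delta(r,q)\ge e^{-10s/\sqrt r}.$$

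The proof is in Appendix A.5. The theorem has three consequences.

First, for any fixed $\delta>0$, recording $q\ge(1+\delta)r$ proxies gives uniformly consistent evaluation as $r,n\to\infty$, at any relative speed. By Theorem 1, nonnegative weights are not uniformly consistent when $q/r$ stays bounded.

Second, the exponent $s/\sqrt r$ in Theorem 3 has the right order once $q\ge2r$.

Third, a rate $n^{-\alpha}$ requires $q\ge c_\alpha r\log n$ for large $n$. The case $q<2r$ is covered because discarding proxies gives $R_n(r,q)\ge R_n(r,2r)$. Conversely, (1) and (2) give $R_n\le C/\sqrt n$ whenever
$$q\ge r\Big(2+\frac{\log n}{2\varepsilon}\Big).\tag{3}$$

### 3.5 Policies That Use Every Proxy

So far the target policy has left the surplus unused. Let $\Delta^{\rm all}(r,q)$ be the gap when $\pi$ may depend on all $q$ proxies.

**Theorem 5.** *For all $q\ge r$,*
$$c\sqrt{r/q}\le\Delta^{\rm all}(r,q)\le C\sqrt{r/q}.$$

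The proof is in Appendix A.6. In contrast, suppose that $\pi$ ignores $h\le q-r$ of the proxies. Assumption 3 remains true when $r$ is increased to $q-h$, so Theorem 3 bounds the gap by $C\exp(-ch/\sqrt q)$. Withholding $\sqrt q\log^2q$ proxies, a vanishing fraction, therefore makes the gap smaller than any power of $1/q$.

## 4 Algorithms

### 4.1 Accelerated Resampling

Let $\mathcal T_k$ denote the Chebyshev polynomial of degree $k$. The algorithm below evaluates $\lambda$ and $\pi$ only $k$ times each per unit. The extrapolation coefficients $\alpha_i$ remove the effect of the chain's starting point, so we need not know which of $X^{1:r}$ the logger saw.

**Algorithm 1 (Accelerated resampling weight).**

*Input:* one unit's $(X,T)$, the rules $\lambda$ and $\pi$, the bound $\varepsilon$, and integers $k,b$.

1. **Set the constants.** Let $\gamma=b/r$, $a=\varepsilon\gamma/6$ and $\ell=\lfloor k\sqrt{\varepsilon\gamma}/5\rfloor$. Let $v_0=1$ and $v_i=1-i/(2\ell)$ for $1\le i\le\ell$. Put $\alpha_i=\prod_{j\ne i}v_j/(v_j-v_i)$.
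2. **Form the polynomial.** Let
$$Q(x)=\mathcal T_k\Big(\frac{2+a-2x}{2-a}\Big)\Big/\mathcal T_k\Big(\frac{2+a}{2-a}\Big),\qquad p(x)=\frac{1-Q(x)}x.$$
3. **Run the chain.** Set $S_0=X^{1:r}$. For $j=1,\dots,k-1$, obtain $S_j$ from $S_{j-1}$ by placing the next $b$ unused proxies in a uniformly random set of $b$ positions.
4. **Evaluate the rules.** Let $\hat\pi=(\pi_T(S_j))_{j=0}^{k-1}$. Let $\hat H_v$ be the $k\times k$ upper bidiagonal matrix with diagonal entries $1+v\gamma\lambda_T(S_j)$ and superdiagonal entries $-1$.

*Output:* $W=\sum_{i=0}^\ell\alpha_iv_i\gamma\,\big[p(\hat H_{v_i})\hat\pi\big]_0$.

### 4.2 Optimal Kernel Balancing

When the posterior of $Z$ is available, the weights can instead be found by optimization. Let $K$ be a measurable kernel with $K(z,z)\le1$ and a separable RKHS. Let $\mathcal F^K=\{\mu:\sum_t\|\mu_t\|_K^2\le1\}$, and put $\nu_t(x,t')=\mathbb E[\mu_t(Z)\mid X=x,T=t']$. The weights $W^*$ of Bennett and Kallus, with variance bound $1$, minimize $\sup_{\mu\in\mathcal F^K}J(W,\mu)$ over $\mathbb R^n$, where
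$$J(W,\mu)=\Big(\frac1n\sum_{i,t}\big(W_i\mathbb 1\{T_i=t\}-\pi_t(X_i)\big)\nu_t(X_i,T_i)\Big)^2+\frac{2}{n^2}\|W\|_2^2.$$

**Theorem 6.** *If $\mu\in\mathcal F^K$, then the root mean squared error of $\hat\tau_{W^*}$ is at most $Ce^{-c\Psi}$. Under (3) it is at most $C/\sqrt n$. For the kernel $K(z,z')=e^{-\|z-z'\|^2/2}$ on $\mathbb R^3$, the lower bounds of Theorems 3–5 still hold, up to a constant factor, when $\mu$ is restricted to $\mathcal F^K$.*

The proof is in Appendix A.7. For this kernel and $q\ge2r$, unconstrained optimal balancing thus attains the minimax exponent up to constants.

## 5 Conclusion

With repeated proxies, the number needed for policy evaluation can be bounded through the logger's information, with no restriction on the confounder. Identification needs a surplus of just over $\sqrt r$. Nonnegative weighting needs a growing multiple of $r$, and root-$n$ estimation needs order $r\log n$.

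Our results are worst-case, and the secret sharing designs are artificial. Two questions remain open in the range $\sqrt r\ll s\ll r$. There we locate the exponent of the gap only between $s/\sqrt r$ and $s^2/r$. Also, our consistency guarantee requires $\log n\gg r/s$, and we do not know whether that is necessary.

## References

- Adams, R. P., Pennington, J., Johnson, M. J., Smith, J., Ovadia, Y., Patton, B., and Saunderson, J. (2018). Estimating the spectral density of large implicit matrices. arXiv:1802.03451.
- Ambainis, A. (2007). Quantum walk algorithm for element distinctness. *SIAM Journal on Computing* 37.
- Bennett, A. and Kallus, N. (2019). Policy evaluation with latent confounders via optimal balance. arXiv preprint, August 2019.
- Carne, T. K. (1985). A transmutation formula for Markov chains. *Bulletin des Sciences Mathématiques* 109.
- Chernozhukov, V., Fernández-Val, I., Hahn, J., and Newey, W. (2013). Average and quantile effects in nonseparable panel models. *Econometrica* 81.
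- Eckles, D., Ignatiadis, N., Wager, S., and Wu, H. (2020). Noise-induced randomization in regression discontinuity designs. arXiv:2004.09458.
- Golub, G. H. and Varga, R. S. (1961). Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods. *Numerische Mathematik* 3.
- Guo, H., Ghassami, A., Shpitser, I., and Ogburn, E. L. (2026). Functional estimation under proxy-based full-law identification. arXiv:2609.15899.
- Kac, M. (1947). On the notion of recurrence in discrete stochastic processes. *Bulletin of the AMS* 53.
- Kallus, N., Mao, X., and Udell, M. (2018). Causal inference with noisy and missing covariates via matrix factorization. *NeurIPS*.
- Kallus, N., Mao, X., and Uehara, M. (2021). Causal inference under unmeasured confounding with negative controls: A minimax learning approach. arXiv:2103.14029.
- Kuroki, M. and Pearl, J. (2014). Measurement bias and effect restoration in causal inference. *Biometrika* 101.
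- McCaffrey, D. F., Lockwood, J. R., and Setodji, C. M. (2013). Inverse probability weighting with error-prone covariates. *Biometrika* 100.
- Miao, W., Geng, Z., and Tchetgen Tchetgen, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105.
- Neu, G. and Bartók, G. (2013). An efficient algorithm for learning with semi-bandit feedback. *ALT*.
- Shamir, A. (1979). How to share a secret. *Communications of the ACM* 22.
- Szegedy, M. (2004). Quantum speed-up of Markov chain based algorithms. *FOCS*.
- Vinayak, R. K., Kong, W., Valiant, G., and Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. *ICML*.
- Vollmer, S., Pfister, N., and Weichwald, S. (2026). Identifying causal effects using a single proxy variable. arXiv:2604.09135.
- Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics* 47.

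## Appendix A: Omitted Proofs

### A.1 Tools for the Lower Bounds

In all lower bounds, $Z$ and $X$ take finitely many values and $Y(t)=0$ for $t\ne1$. We take $\pi_1\equiv1$, except in Appendix A.6. We specify only $\lambda_1$, and the other treatments share the remaining probability equally. We always have $e_1\in[1/8,1/2]$, so Assumption 4 holds. Write $P(x,1\mid z)=\mathbb P(X=x,T=1\mid Z=z)$.

**Lemma 1.** *Let $\sigma$ be a signed measure with $\sum_z|\sigma(z)|=1$, and put*
$$G(\sigma)=\Big|\sum_z\sigma(z)\bar\pi_1(z)\Big|,\qquad D(\sigma)=\sum_x\Big|\sum_z\sigma(z)P(x,1\mid z)\Big|.$$
*Consider the design with $Z\sim|\sigma|$. If $D(\sigma)=0$, its gap is at least $G(\sigma)$. If $D(\sigma)\le1/(2n)$, its minimax risk is at least $G(\sigma)/2$.*

*Proof.* Compare $Y(1)=\operatorname{sign}\sigma(Z)$ with $Y(1)=-\operatorname{sign}\sigma(Z)$. The two values are $\pm G$, and the two laws of $(X,T,Y)$ are at total variation distance $D$. This proves the first claim. For any estimator, the two mean squared errors sum to at least $2G^2(1-nD)$, which proves the second. ∎

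**Lemma 2.** *Let $0<u<u'$ with $\rho=u/u'\le1/2$, and let $k\ge1$. There is a signed measure $\omega$ on $k+1$ points of $[u,u']$ such that $\int f\,d\omega=f(0)$ for all polynomials $f$ of degree at most $k$. Its total variation is*
$$\|\omega\|=\mathcal T_k\Big(\frac{1+\rho}{1-\rho}\Big)\le e^{3k\sqrt\rho}.$$

*Proof.* Take the extrema of $\mathcal T_k$ rescaled to $[u,u']$, weighted by the values at $0$ of their Lagrange basis polynomials. These weights alternate in sign, so integrating the rescaled $\mathcal T_k$ gives the formula for $\|\omega\|$. That quantity is at most $\big((1+\sqrt\rho)/(1-\sqrt\rho)\big)^k\le e^{3k\sqrt\rho}$. ∎

**The screening design.** Let $z\in[1/(2r),1]$ and $P_z=\operatorname{Bernoulli}(z)$. Let $\lambda_1=1/2$ if any of the logger's inputs equals $1$, and $\lambda_1=0$ otherwise. The inputs may be hidden or recorded. Then
$$e_1(z)=\tfrac12\big(1-(1-z)^r\big)\in[1/8,1/2].$$
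All bits seen by either party are among $N=2q$ iid bits. Their sum is sufficient for $z$, and it is positive when $T=1$. Therefore
$$P(x,1\mid z)=\sum_{i=1}^Nc_{x,i}\binom Niz^i(1-z)^{N-i},\qquad c_{x,i}\ge0,\quad\sum_xc_{x,i}\le1.\tag{4}$$

Apply Lemma 2 on $[1/(2r),1]$ with $k=N$, and set $\sigma=\omega/\|\omega\|$. The polynomials (4) vanish at $0$, so $D(\sigma)=0$. Also $G(\sigma)=1/\|\omega\|$. Hence
$$\Delta(r,q)\ge e^{-5q/\sqrt r}\qquad\text{for all }q\ge r.\tag{5}$$

**Secret sharing.** Let $\mathbb F$ be a prime field with more than $100q^2$ elements. Then $q$ uniform draws from $\mathbb F\setminus\{0\}$ are distinct with probability at least $0.99$.

A polynomial $f$ of degree less than $h$ is determined by its values at $h$ distinct points. Given fewer than $h$ nonzero points, there is a polynomial of degree less than $h$ that vanishes on them and equals $1$ at $0$. Adding a multiple of it to $f$ is a bijection that shifts $f(0)$ and preserves the observed values. So if $f$ is uniform given $f(0)$, the law of those values does not depend on $f(0)$.

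### A.2 Proof of Theorem 1

*Upper bound.* The claim is trivial if $L=1$, so let $L\ge2$. Given $Z=z$, the blocks $V_2,\dots,V_L$ are independent of each other and of $T$. Hence
$$\mathbb E[W^{\rm geo}\mathbb 1\{T=t\}\mid z]=e_t\bar\pi_t\sum_{i=0}^{L-2}(1-e_t)^i=\bar\pi_t\big(1-(1-e_t)^{L-1}\big).$$
When we square the sum defining $W^{\rm geo}$, each cross term is at most the longer of its two products. This gives
$$\mathbb E[(W^{\rm geo})^2\mid z]\le\sum_te_t\bar\pi_t\sum_{i\ge0}(2i+1)(1-e_t)^i\le2/\varepsilon,$$
which proves (2).

Now divide the weights by their sample mean $\bar W$, using uniform weights if $\bar W=0$. This changes the estimate by at most $|\bar W-1|$. That quantity obeys the bound (1), applied with $Y\equiv1$. So normalization at most doubles the bound (1).

*Lower bound.* Use the screening design, parametrized by the odds $y=z/(1-z)$. Let $k=\lceil35N/r\rceil+3$, and take $\omega$ from Lemma 2 on the interval $[1/r,2/r]$ of odds. Then $\|\omega\|=\mathcal T_k(3)\le6^k$. Let $Z$ be uniform on the $k+1$ points of $\omega$ and the point with odds $y_*=24/r$. All these points have $z\ge1/(2r)$.

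Given nonnegative weights, put
$$w(x)=\frac1n\sum_i\mathbb E[W_i\mid X_i=x,T_i=1],\qquad F(z)=\sum_xw(x)P(x,1\mid z).$$
Then $\mathbb E\hat\tau_W=\mathbb E[F(Z)\mu_1(Z)]$. So the worst-case bias is $\mathbb E|F(Z)-1|\ge\delta/(k+2)$, where $\delta$ is the maximum of $|F-1|$ on the support of $Z$. We may assume $\delta\le1$.

By (4), $F=A(y)/(1+y)^N$ for a polynomial $A$ with nonnegative coefficients and $A(0)=0$. Write $f(y)=(1+y)^N-A(y)=\sum_if_iy^i$. Then $f(0)=1$, and $|f|\le\delta e^{2N/r}$ on the support of $\omega$. Nonnegativity of the coefficients gives
$$\sum_i|f_i|y_*^i\le(1+y_*)^N+A(y_*)\le3e^{24N/r}.$$
On the support of $\omega$ we have $y\le y_*/12$, so the terms of $f$ of degree above $k$ total at most $3e^{24N/r}12^{-k}$ in absolute value. Integrating the remaining terms against $\omega$ yields
$$1\le6^k\big(\delta e^{2N/r}+3e^{24N/r}12^{-k}\big)\le6^k\delta e^{2N/r}+\tfrac38.$$
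Since $k\le Cq/r$, we conclude that $\delta/(k+2)\ge ce^{-Cq/r}$. ∎

### A.3 Proof of Theorem 2

Fix $t$ and $z$, and drop them from the notation. We work in $L^2(P_z^r)$ and write $\bar u=\langle1,u\rangle$. Let $\Lambda$ be multiplication by $\lambda$. Let $M$ be the transition operator of the chain in step 3, and define
$$H_v=I-M+v\gamma\Lambda,\qquad v\in[1/2,1].$$

*Step 1: the spectrum of $H_v$.* The operator $M$ is an average of conditional expectations, so it is self-adjoint and $0\le M\le I$. On the Hoeffding component indexed by a nonempty set of coordinates, $M$ acts as multiplication by the probability that none of them is replaced. That probability is at most $1-\gamma$. Therefore
$$\langle u,(I-M)u\rangle\ge\gamma\operatorname{Var}(u).\tag{6}$$
Since $0\le\lambda\le1$, we have $e\bar u^2=\langle\bar u,\Lambda\bar u\rangle\le2\langle u,\Lambda u\rangle+2\operatorname{Var}(u)$. It follows that
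$$\|u\|^2=\bar u^2+\operatorname{Var}(u)\le\frac3\varepsilon\big(\langle u,\Lambda u\rangle+\operatorname{Var}(u)\big)\le\frac{3}{\varepsilon v\gamma}\langle u,H_vu\rangle.$$
So the spectrum of $H_v$ lies in $[a,2]$, and
$$\|v\gamma H_v^{-1}\|\le3/\varepsilon.\tag{7}$$

*Step 2: extrapolation.* Let $A=\gamma H_1^{-1/2}\Lambda H_1^{-1/2}\ge0$. Because $H_11=\gamma\lambda$, the vector $\phi=H_1^{1/2}1$ satisfies $A\phi=\phi$ and $\|\phi\|^2=\gamma e$.

Suppose $f\perp\phi$, and put $u=H_1^{-1/2}f$. Then $\langle\lambda,u\rangle=0$, so
$$\langle u,\Lambda u\rangle\le\langle u-\bar u,\Lambda(u-\bar u)\rangle\le\operatorname{Var}(u).$$
With (6), this gives $\|f\|^2=\langle u,H_1u\rangle\ge2\gamma\langle u,\Lambda u\rangle=2\langle f,Af\rangle$. Thus the spectrum of $A$ on $\phi^\perp$ lies in $[0,1/2]$.

Since $H_v=H_1^{1/2}(I-(1-v)A)H_1^{1/2}$, we have
$$\sum_i\alpha_iv_i\gamma H_{v_i}^{-1}=\gamma H_1^{-1/2}g(A)H_1^{-1/2},\qquad g(\beta)=\sum_i\frac{\alpha_iv_i}{1-(1-v_i)\beta}.$$
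The $\alpha_i$ are the coefficients in the partial fraction expansion
$$\prod_{i=0}^\ell\frac{v_i}{y+v_i}=\sum_{i=0}^\ell\frac{\alpha_iv_i}{y+v_i}.$$
Substituting $y=(1-\beta)/\beta$ and using $v_0=1$, we obtain $g(\beta)=\prod_{i=1}^\ell v_i/(y+v_i)$. So $g(1)=1$, and $0\le g\le2^{-\ell}$ on $[0,1/2]$.

If $\Pi$ is the orthogonal projection onto $\phi$, then $\gamma H_1^{-1/2}\Pi H_1^{-1/2}\pi$ is the constant function $\bar\pi/e$. By (7) and $\|\pi\|\le1$,
$$\Big\|\sum_i\alpha_iv_i\gamma H_{v_i}^{-1}\pi-\frac{\bar\pi}e\Big\|\le\frac3\varepsilon2^{-\ell}.\tag{8}$$
The coefficients satisfy
$$|\alpha_i|=\frac{\prod_{j\ne i}(2\ell-j)}{i!\,(\ell-i)!}\le\binom{2\ell}\ell\binom\ell i,\qquad\text{so}\qquad\sum_i|\alpha_i|\le8^\ell.$$

*Step 3: polynomial approximation.* Put $\kappa=k\sqrt{\varepsilon\gamma}$. The inequality $\mathcal T_k\big(\frac{1+\rho}{1-\rho}\big)\ge\frac12e^{2k\sqrt\rho}$, with $\rho=a/2$, shows that $|Q|\le2e^{-\kappa/\sqrt3}$ on $[a,2]$. Also $p(H_v)=H_v^{-1}(I-Q(H_v))$. Define
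$$w=\sum_i\alpha_iv_i\gamma\,p(H_{v_i})\pi.$$
By (7), (8) and $\ell=\lfloor\kappa/5\rfloor$,
$$\|w-\bar\pi/e\|\le\frac3\varepsilon2^{-\ell}+\frac6\varepsilon8^\ell e^{-\kappa/\sqrt3}\le\frac{12}\varepsilon e^{-\kappa/8}.\tag{9}$$

*Step 4: the mean of the weight.* Form $\hat H_v$ and $\hat\pi$ using the fixed treatment $t$. By Assumptions 2 and 3, given $(Z,T,S_0)$ the sequence $(S_j)$ is a Markov chain with operator $M$. For $j\le k-2$,
$$[\hat H_vf]_j=(1+v\gamma\lambda(S_j))f_j-f_{j+1}.$$
Induction on $d$ therefore gives
$$\mathbb E\big[[\hat H_v^d\hat\pi]_j\mid Z=z,T,S_0,\dots,S_j\big]=(H_v^d\pi)(S_j)\qquad\text{for }j+d\le k-1.$$
As $p$ has degree $k-1$, it follows that
$$\mathbb E[W\mathbb 1\{T=t\}\mid z]-\bar\pi=\mathbb E\big[\mathbb 1\{T=t\}\big(w(S_0)-\bar\pi/e\big)\mid z\big].$$
Since $S_0\sim P_z^r$, the right side is bounded in absolute value by (9). Summing over $t$ gives the imbalance bound.

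*Step 5: the size of the weight.* The absolute row sums of $\hat H_v$ are at most $3$. The roots of $Q$ are positive, so its coefficients $Q_d$ alternate in sign. Hence
$$\big|[p(\hat H_v)\hat\pi]_0\big|\le\sum_d|Q_d|3^d=Q(-3)\le\mathcal T_k\Big(\frac{8+a}{2-a}\Big)\le9^k.$$
Since $\ell\le k/5$, we get $|W|\le8^{k/5}9^k\le14^k$. ∎

### A.4 Proof of Theorem 3

The upper bound is Theorem 2 with $b=1$ and $k=s+1$.

For the lower bound, let $d=2+\lceil32s^2/r\rceil$. If $r<800d$, then $q/\sqrt r=\sqrt r+s/\sqrt r\le C(1+s^2/r)$, and (5) suffices. So assume $r\ge800d$, and put $h=\lfloor q/d\rfloor+1$.

*The proxies.* Given secrets $\xi\in\{0,1\}^d$, draw independent polynomials $f_1,\dots,f_d$ over $\mathbb F$. Each $f_j$ is uniform among polynomials of degree less than $h$ with $f_j(0)=\xi_j$. Let $Z=(f_1,\dots,f_d)$. A proxy is $(I,U,f_I(U))$, where $I$ is uniform on $\{1,\dots,d\}$ and $U$ is independent and uniform on $\mathbb F\setminus\{0\}$.

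Because $\xi$ is a function of $Z$, this sampling scheme extends any signed measure on $\xi$ to one on $Z$ with the same total variation.

Since $dh>q$, every list $x$ of $q$ proxies contains some label $j$ fewer than $h$ times. Then $\mathbb P(X=x\mid\xi)$ does not depend on $\xi_j$. Writing $|\xi|=\sum_j\xi_j$, we conclude that
$$\sum_\xi(-1)^{|\xi|}\,\mathbb P(X=x\mid\xi)=0\qquad\text{for every }x.\tag{10}$$

*What the logger sees.* Say that the logger *opens* $j$ if its inputs contain $h$ distinct evaluation points with label $j$. It can then compute $\xi_j$. The probability $\eta$ of opening $j$ depends on neither $j$ nor $Z$.

The count of label $j$ is binomial with mean $r/d$ and variance $v^2\ge r/(2d)\ge400$. It is at least $h$ exactly when it exceeds $r/d+s/d$. The choice of $d$ gives $s/(dv)\le1/4$. By the Berry–Esseen theorem, the normal approximation to this binomial has error at most $1/v$. Allowing for repeated evaluation points,
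$$\eta\ge1-\Phi(1/4)-0.05-0.01\ge1/3.$$

*Hidden inputs.* The logger picks $j$ uniformly. It assigns treatment $1$ with probability $1/2$ if it opens $j$ and finds $\xi_j=1$, and with probability $1/4$ otherwise. Then $e_1=(1+\eta|\xi|/d)/4$, which is proportional to $\theta+|\xi|$ with $\theta=d/\eta\le3d$.

Take $\sigma(\xi)\propto(-1)^{|\xi|}/(\theta+|\xi|)$. Since $T\perp X\mid Z$, equation (10) gives $D(\sigma)=0$. Before normalization, the total variation is at most $2^d/\theta$, and the total mass is
$$\int_0^1u^{\theta-1}(1-u)^d\,du=\frac{d!}{\theta(\theta+1)\cdots(\theta+d)}.$$
Hence $G(\sigma)\ge2^{-d}d!/(4d)^d\ge(8e)^{-d}$.

*Recorded inputs.* Let $\lambda_1=1/2$ if the logger opens some secret equal to $1$, and $\lambda_1=0$ otherwise. For $\xi\ne0$ we have $e_1\in[1/6,1/2]$.

Take $\sigma(\xi)=(-1)^{|\xi|+1}/(2^d-1)$ on $\xi\ne0$. By (10),
$$\sum_{\xi\ne0}\sigma(\xi)\lambda_1(x^{1:r})\mathbb P(X=x\mid\xi)=\frac{\lambda_1(x^{1:r})\,\mathbb P(X=x\mid\xi=0)}{2^d-1}=0.$$
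So $D(\sigma)=0$ and $G(\sigma)=1/(2^d-1)$.

In both cases Lemma 1 gives $\Delta\ge(8e)^{-d}$, and $d\le3+32s^2/r$. ∎

### A.5 Proof of Theorem 4

*Upper bound.* Let $k=\min\{s,\lfloor(\log n)/11\rfloor\}$. If $k=0$, then $\Psi\le11$ and $W=0$ suffices. Otherwise apply Theorem 2 with $b=\min\{r,\lfloor s/k\rfloor\}$. We have $14^k\le n^{1/4}$ and $k\ge\min\{s,(\log n)/22\}$. Hence
$$k\sqrt{b/r}\ge\min\big\{k,\sqrt{sk/(2r)}\big\}\ge c\Psi.$$
Now (1) gives $R_n\le Ce^{-c\Psi}+n^{-1/4}$, and $n^{-1/4}\le e^{-\Psi/4}$.

*Lower bounds.* Let $q\ge2r$, so that $q/2\le s\le q$. The bound on $\Delta$ follows from (5). Up to constants we may replace $s$ by $q$ in $\Psi$. There are three cases.

If $\log n\ge q$, the smallest term in $\Psi$ is $q/\sqrt r$. We use $R_n\ge\Delta$ and (5).

If $\log n\le q/r$, the smallest term is $\log n$. A design with constant $Z$ contains the problem of estimating a Bernoulli mean, so $R_n\ge c/\sqrt n$.

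If $q/r<\log n<q$, the smallest term is $\sqrt{q\log n/r}$. Let $k=\lceil24\log n\rceil$ and $u'=k/(24q)\in[1/r,1]$. Use the screening design with $\sigma=\omega/\|\omega\|$, where $\omega$ comes from Lemma 2 on $[1/(2r),u']$. Then
$$G(\sigma)\ge\exp\big(-3\sqrt{12qk/r}\big)\ge\exp\big(-C\sqrt{q\log n/r}\big).$$
The moments of $\sigma$ of orders $1,\dots,k$ vanish, and the moment of order $j$ is at most $(u')^j$ in absolute value. Substitute
$$\binom Niz^i(1-z)^{N-i}=\sum_{j\ge i}(-1)^{j-i}\binom Nj\binom jiz^j$$
into (4). This gives
$$D(\sigma)\le\sum_{j>k}\binom Nj(2u')^j\le\sum_{j>k}\Big(\frac{4equ'}j\Big)^j\le\sum_{j>k}2^{-j}\le\frac1{2n}.$$
Lemma 1 completes the proof. ∎

### A.6 Proof of Theorem 5

*Upper bound.* We may assume $L=\lfloor q/r\rfloor\ge2$. Symmetrize $\pi$ over its $q$ arguments, which does not change $\bar\pi$. Put
$$\hat e_t=\max\Big\{\varepsilon,\ \frac1{L-1}\sum_{j=2}^L\lambda_t(V_j)\Big\},\qquad W=\frac{\pi_T(X)}{\hat e_T}.$$
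Condition on $Z=z$ throughout. We have $\mathbb E|1/\hat e_t-1/e_t|\le\varepsilon^{-2}(L-1)^{-1/2}$. Therefore
$$\big|\mathbb E[W\mathbb 1\{T=t\}]-\bar\pi_t\big|\le\frac{|\operatorname{Cov}(\pi_t(X),\mathbb 1\{T=t\})|}{\varepsilon}+\frac1{\varepsilon^2\sqrt{L-1}}.$$
By Assumption 3, the covariance is unchanged when $\pi_t(X)$ is replaced by $\mathbb E[\pi_t(X)\mid V_1]$. The centered projections of $\pi_t(X)$ onto the $L$ blocks are orthogonal, and by symmetry they have equal variance. Each therefore has variance at most $1/L$. So $\operatorname{Imb}(W)\le C/\sqrt L$.

*Lower bound.* Let $\theta_0=1/(2r)$ and $\theta_1=\theta_0+1/(4\sqrt{rq})\le3/(4r)$. The confounder contains a parameter $\theta\in\{\theta_0,\theta_1\}$ and secret bits $\xi_0,\dots,\xi_q$.

For each $j$ it also contains a pair of polynomials $f_j^1,f_j^0$, of degrees less than $j$ and less than $q-j$ respectively. Degree less than $0$ means the zero polynomial. The pairs are independent, and each is uniform subject to $f_j^1(0)+f_j^0(0)=\xi_j$.

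A proxy consists of a label $I\sim\operatorname{Bernoulli}(\theta)$, an independent uniform point $U\in\mathbb F\setminus\{0\}$, and the values $(f_j^I(U))_{j=0}^q$. The logger applies the screening rule to the labels of $r$ hidden inputs. Its propensity $e_1(\theta)$ has derivative at least $r/8$ on $[\theta_0,\theta_1]$, so
$$\frac1{e_1(\theta_0)}-\frac1{e_1(\theta_1)}\ge\frac18\sqrt{r/q}.\tag{11}$$

Suppose that a list $x$ has exactly $j$ labels equal to $1$. For every $j'\ne j$, one of $f_{j'}^1,f_{j'}^0$ is evaluated at too few points to reveal its value at $0$. The bijection in Appendix A.1 then shows that the probability of $x$ does not depend on $\xi_{j'}$. Hence, for some function $\psi_x$ not depending on $\theta$,
$$\mathbb P(X=x,T=1\mid\theta,\xi)=e_1(\theta)\,\theta^j(1-\theta)^{q-j}\,\psi_x(\xi_j).\tag{12}$$

If the evaluation points in $x$ are distinct, then $x$ determines $\xi_j$. Let $\pi_1(x)=\xi_j$ in that case and $\pi_1(x)=0$ otherwise, and let $\pi_2=1-\pi_1$. Write $\beta_i(j)=\binom qj\theta_i^j(1-\theta_i)^{q-j}$. When $\theta=\theta_i$, we have $\bar\pi_1=\eta\sum_j\beta_i(j)\xi_j$, where $\eta\ge0.99$ is the probability of distinct points.

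Put $\beta_*(j)=\min\{\beta_0(j),\beta_1(j)\}$. The Kullback–Leibler divergence of $\beta_1$ from $\beta_0$ is at most
$$\frac{q(\theta_1-\theta_0)^2}{\theta_0(1-\theta_0)}\le\frac14.$$
By Pinsker's inequality, $\sum_j\beta_*(j)\ge1/2$.

Let $\chi_i$ be the law of independent bits $\xi_j$ with means $\beta_*(j)/\beta_i(j)$, minus the point mass at $\xi=0$. Define
$$\tilde\sigma=\frac{\delta_{\theta_0}\otimes\chi_0}{e_1(\theta_0)}-\frac{\delta_{\theta_1}\otimes\chi_1}{e_1(\theta_1)},\qquad\text{so that }\|\tilde\sigma\|\le32.$$
Each of the two terms integrates (12) to the same number, $(\psi_x(1)-\psi_x(0))\beta_*(j)/\binom qj$. So $\sigma=\tilde\sigma/\|\tilde\sigma\|$ has $D(\sigma)=0$. By (11),
$$G(\sigma)\ge\frac{\eta}{32}\Big(\sum_j\beta_*(j)\Big)\Big(\frac1{e_1(\theta_0)}-\frac1{e_1(\theta_1)}\Big)\ge c\sqrt{r/q}.$$
Lemma 1 completes the proof. ∎

### A.7 Proof of Theorem 6

*Upper bounds.* Take any weight function $W$ and set $W_i=W(X_i,T_i)$. Let $\zeta_i$ be the element of the $m$-fold product of the RKHS whose $t$-th component is
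$$\big(W_i\mathbb 1\{T_i=t\}-\pi_t(X_i)\big)\,\mathbb E[K(\cdot,Z_i)\mid X_i,T_i].$$
The supremum over $\mathcal F^K$ of the first term of $J$ equals $\|n^{-1}\sum_i\zeta_i\|^2$. The $\zeta_i$ are iid and satisfy $\|\zeta_i\|^2\le2W_i^2+2$. Iterating expectations and conditioning on $Z_i$ gives $\|\mathbb E\zeta_i\|\le\operatorname{Imb}(W)$. Since $W^*$ minimizes the objective,
$$\mathbb E\sup_{\mu\in\mathcal F^K}J(W^*,\mu)\le\operatorname{Imb}(W)^2+\frac{4\,\mathbb EW^2+2}n.\tag{13}$$

Let $\tilde\tau=n^{-1}\sum_{i,t}\pi_t(X_i)\nu_t(X_i,T_i)$. It has mean $\tau^\pi$ and variance at most $1/n$. Given $(X_{1:n},T_{1:n})$, the $Y_i$ are independent, with means $\nu_{T_i}(X_i,T_i)$ and variances at most $1$. Hence
$$\mathbb E\big[(\hat\tau_{W^*}-\tilde\tau)^2\mid X_{1:n},T_{1:n}\big]\le J(W^*,\mu).$$
The two upper bounds follow by applying (13) to the weights of Appendix A.5 and to $W^{\rm geo}$.

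*Lower bounds.* In Lemma 1, relabel each latent state $z$ as $(\operatorname{sign}\sigma(z),u_z)\in\mathbb R^3$, where the $u_z$ are distinct points of the unit circle. With $o=(1,0,0)$, the function
$$\mu_1=\tfrac12\big(K(\cdot,o)-K(\cdot,-o)\big)$$
has RKHS norm at most $1$. On the latent states it equals $\kappa_0\operatorname{sign}\sigma(z)$, where $\kappa_0=(e^{-1/2}-e^{-5/2})/2$.

Take $Y(1)\in\{-1,1\}$ with conditional mean $\pm\mu_1$. This multiplies both the separation $G$ and the total variation distance $D$ by $\kappa_0$. So Lemma 1 holds with $\kappa_0G$ in place of $G$. The bound $c/\sqrt n$ uses a constant $Z$ and is unaffected. ∎
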